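# THE MAX-BALANCED HUNGARIAN SCALING OF A RANDOM MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among the Hungarian scalings of a matrix, the max-balanced one makes the off-diagonal entries lexicographically smallest. We ask how small they become for a large random matrix, and we find an explicit limit law. The entries are independent and identically distributed, each row has at least $n^\kappa$ nonzeros on average for some $\kappa>0$, and the moduli satisfy a tail condition that holds for the Gaussian, lognormal, Pareto, and Student distributions. When raised to a power determined by the tail, the largest off-diagonal modulus in a typical row converges in distribution to $(4\sqrt U-U^2)/3$, with $U$ uniform on $(0,1)$. We also find the limiting number of entries above each threshold, both for the max-balanced scaling and for an extremal Hungarian scaling. For power-law tails of index $\alpha$ this gives the exact asymptotic gain in $p$-norm diagonal dominance for every $p>\alpha$. The proof rests on an exact description of every step of the max-balancing algorithm for Fréchet entries in terms of the birthday problem.

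**Key words.** max-plus algebra, Hungarian scaling, max-balancing, diagonal dominance, random assignment problem, random matrices

**AMS subject classifications.** 65F35, 15A80, 15B52, 60C05

## 1. Introduction.

Let $A\in\mathbb C^{n\times n}$ have full structural rank. A Hungarian scaling of $A$ is a matrix

$$H=PD_1AD_2,\qquad |h_{ij}|\le1,\quad |h_{ii}|=1,$$

where $P$ is a permutation matrix and $D_1,D_2$ are positive diagonal matrices. Olschowka and Neumaier [14] introduce such scalings as a preparation for Gaussian elimination.

Hook, Pestana, Tisseur, and Hogg [8] show that the Hungarian scalings of $A$ are generated, in the max-plus sense, by the columns of a Kleene star. We call the scalings given by these columns *extremal*. In the irreducible case the authors use the algorithm of Schneider and Schneider [16] to select the Hungarian scaling $M$ that is *max-balanced*: for every nontrivial set of indices, the largest entries leaving and entering the set have equal modulus. They prove that $M$ is optimal, as $p\to\infty$, for the diagonal dominance measure

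$$\Delta_p(H)=\Big(\sum_{i\ne j}|h_{ij}|^p/|h_{ii}|^p\Big)^{1/p}.$$

In their experiments the advantage over the Hungarian scaling computed by the code MC64 is usually modest.

Optimality says nothing about the size of the advantage, so we ask two questions. What does $M$ look like for a typical matrix? How much better is it than an extremal scaling?

We use the following model. The entries of $A$ are independent, and each is nonzero with probability $d/n$, where $n^\kappa\le d\le n$ for a fixed $\kappa>0$. The modulus of a nonzero entry has a fixed distribution function $F$. For large $s$ this function has a positive continuous derivative, and

$$\frac{sF'(s)}{1-F(s)}=C\tau^\beta\big(1+O(\tau^{-\delta})\big),\qquad \tau=-\log(1-F(s))\to\infty,\tag{1.1}$$

for some $C,\delta>0$ and $\beta\in[0,1]$. We put

$$\alpha=C(\log d)^\beta.\tag{1.2}$$

For centered real or circular complex Gaussian entries $\alpha=2\log d$. For standard lognormal entries $\alpha=\sqrt{2\log d}$. For Pareto and Student entries $\alpha$ is the tail index, so $\alpha=1$ for Cauchy entries.

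Our main result is Theorem 4.4. It is expressed through the functions

$$\varphi(b)=\frac{4b-b^4}{3},\qquad \nu(b)=\frac{\varphi(b)}{b^2}-1,\tag{1.3}$$

the first of which is an increasing bijection of $[0,1]$. Let $0<b<1$ and $\mu=\varphi(b)$. As $n\to\infty$, the proportion of rows of $M$ with $\max_{j\ne i}|m_{ij}|^\alpha\le\mu$ tends to $b^2$ in probability. The average number per row of off-diagonal entries with $|m_{ij}|^\alpha>\mu$ tends to $\nu(b)$. For an extremal scaling the latter limit is $2/\mu-1$. The law of the entries affects these statements only through $\alpha$.

The closest earlier work concerns the ingredients of $M$ separately. Aldous [1] determines the limiting cost and local structure of the optimal assignment for exponential costs. Mordant [13] proves a central limit theorem for the random assignment problem by studying a dual solution. Kanoria, Saban, and Sethuraman [9] bound the size of the set of dual solutions in a model of assignment markets. Mathieu and Wilson [12] and Ding, Sun, and Wilson [5] study the optimal mean cycle of a complete graph with independent exponential weights, which is the first step of max-balancing that graph. Landa [10] and Duan, Lyu, and Powell [6] treat random matrices scaled to prescribed row and column sums.

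We know of no earlier limit law for the output of max-balancing. The difficulty is that the algorithm performs a number of cycle contractions proportional to $n$, each of which depends on the optimal assignment and on all earlier contractions.

Section 2 shows that the large entries of $M$ can be certified from a small part of $A$. In section 3 we analyze the whole algorithm for Fréchet entries. Section 4 transfers the outcome to every law satisfying (1.1), and section 5 draws the consequences for diagonal dominance.

## 2. Rooted Hungarian scalings.

Fix $\alpha,c>0$ and call $z_{ij}=c|a_{ij}|^{-\alpha}\in(0,\infty]$ the *cost* of an entry. An optimal assignment minimizes the product of the costs, and we write $\operatorname{opt}(z)$ for the minimum. A *Hungarian pair* consists of positive vectors $x,y$ with $x_iy_j\le z_{ij}$ for all $i,j$ and with equality on an optimal assignment. This is the multiplicative form of [8, (2.2)].

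The *level* of an entry in the corresponding scaling is $x_iy_j/z_{ij}$. It equals the $\alpha$th power of the scaled modulus. For a Hungarian scaling $H$, let $N_H(\mu)$ be the number of off-diagonal entries of level greater than $\mu$. Let $S_H(\mu)$ be the number of rows that contain no such entry.

In this section $z$ is *regular*, meaning that $\operatorname{opt}(z)<\infty$, the optimal assignment is unique, and the reordered matrix is irreducible. All Hungarian scalings are then diagonally similar, and exactly one of them, $M$, is max-balanced [8, Thms. 2.5, 3.6, and 3.7]. We regard entries as arcs of a graph whose vertex $j$ consists of column $j$ and the row assigned to it.

We say that $H$ is *balanced above $\mu$* if every off-diagonal entry of level greater than $\mu$ lies on a cycle on which no level is smaller than its own.

**LEMMA 2.1.** *Let $\mu>0$. Then $M$ is balanced above $\mu$. Any two Hungarian scalings that are balanced above $\mu$ have the same entries of level greater than $\mu$, in the same positions.*

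*Proof.* Let the entry $(i,j)$ of $M$ have level $t>0$, and let $J$ be the set of vertices reachable from $j$ through levels at least $t$. If $i\notin J$, then a level $t$ enters $J$ while only smaller levels leave it. This is impossible, so the required cycle exists.

Suppose that the second assertion fails for $H$ and $H'$. Let $t>\mu$ be the largest level that either matrix has at a position where they differ, and say it occurs in $H$. That position lies on a cycle whose levels in $H$ are at least $t$. Wherever the matrices differ on this cycle, the level is $t$ in $H$ and smaller in $H'$. But diagonal similarity preserves products around cycles. ∎

For $0<\rho\le1$, call a Hungarian scaling *$\rho$-rooted* if it is balanced above $\rho$ and every vertex has a path to vertex 1 through levels at least $\rho$.

**LEMMA 2.2.** *There is exactly one $\rho$-rooted scaling $H_\rho$.*

*Proof.* Consider the strongly connected components formed by the entries of $M$ of level greater than $\rho$. By Lemma 2.1 all these entries lie inside components. Give an entry of level $t$ the weight $\min(1,t/\rho)$, and let $s_i>0$ be the largest product of weights on a path from $i$ to 1. Then $s$ is constant on components. Multiply the level of each entry $(i,j)$ by $s_j/s_i$. Levels inside components are unchanged, levels between components are at most $\rho$, and levels on optimal paths are at least $\rho$. This proves existence.

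Let $H,H'$ be $\rho$-rooted, with the levels of $H'$ obtained from those of $H$ by factors $s_j/s_i$. By Lemma 2.1, a level that is at least $\rho$ in $H$ is no larger in $H'$. Following a path to the root gives $s_1\le s_i$ for all $i$. Exchanging $H$ and $H'$ gives equality. ∎

The construction shows that $H_1$ is the extremal scaling given by the first column of the Kleene star. In [8, Example 2.3] it is the matrix called $H_b$. Lemma 2.1 gives

$$N_M(\mu)=N_{H_\mu}(\mu),\qquad S_M(\mu)=S_{H_\mu}(\mu).\tag{2.1}$$

For $0<\mu\le\rho\le1$, let $(x,y)$ be the pair of $H_\rho$ and define

$$\theta_{ij}=x_iy_j/\mu,\qquad I=\{(i,j):z_{ij}\le\theta_{ij}\}.\tag{2.2}$$

We take $\rho=\mu$ to study $M$ and $\rho=1$ to study $H_1$.

**LEMMA 2.3 (locality).** *Change the costs outside $I$ in any way that keeps $z_{ij}>\theta_{ij}$ and preserves irreducibility. Then the matrix remains regular, and its optimal assignment, $\theta$, and $I$ are unchanged.*

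*Proof.* Keep the same pair. Levels at least $\mu$ are unchanged and the others stay below $\mu$. The scaling is therefore still Hungarian and $\rho$-rooted, with the same entries of level 1. Now apply Lemma 2.2. ∎

Any vertex can serve as the root. The following property of extremal scalings will bound all Hungarian pairs at once.

**LEMMA 2.4.** *Let $(x,y)$ be the extremal pair rooted at the vertex containing row $r$. Up to a scalar factor, $y$ is determined by the other rows of $z$. Every Hungarian pair $(x',y')$ satisfies $x'_k/x'_r\le x_k/x_r$ for all $k$.*

*Proof.* Let $z^{(r,l)}$ be $z$ without row $r$ and column $l$. Multiplying the inequalities $x'_iy'_j\le z_{ij}$ along an assignment gives

$$\operatorname{opt}(z^{(r,l)})\ge\operatorname{opt}(z)/(x'_ry'_l).$$

Equality holds for $(x,y)$, as we see by shifting the optimal assignment along a path of level 1 from $l$ to the root. Thus $y_l$ is proportional to $1/\operatorname{opt}(z^{(r,l)})$, and $x'_ry'_l\ge x_ry_l$. If row $k$ is assigned to column $l$, then $x'_ky'_l=x_ky_l$, and the last assertion follows. ∎

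## 3. Max-balancing a Fréchet matrix.

In this section the costs are independent exponential variables of mean 1. Equivalently, the moduli have the Fréchet distribution $F(s)=\exp(-s^{-\alpha})$.

We realize $z_{ij}$ as the first point of a Poisson process of rate 1 on $(0,\infty)$, and we regard *every* point of this process as an arc from $i$ to $j$ with that cost. We use the Mecke formula [11, Thm. 4.4] in the following form. An expected sum over tuples of distinct arcs is obtained by summing over their positions and integrating their costs against Lebesgue measure, while the other arcs form an independent copy of the process.

### 3.1. The critical cycle.

Give $k$ vertices positive weights $w_K$, and place Poisson arcs of rate 1 on all ordered pairs, including loops. We call this a *$w$-network*. Choose factors with $X_KY_K=w_K$. An arc from $K$ to $L$ of cost $e$ then has level $X_KY_L/e$. The level of a cycle is the geometric mean of the levels of its arcs, and it does not depend on the factors. Almost surely a unique cycle, called *critical*, has the largest level.

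Given positive masses $\xi_K$, draw vertices independently, with probabilities proportional to their masses, until one is repeated. We call the set of vertices drawn a *birthday sample*. Camarri and Pitman [4] relate such samples to random trees.

**LEMMA 3.1.** *Let $\xi_K=w_K/E_K$, where the $E_K$ are independent exponential variables of mean 1. The level and vertex set of the critical cycle have the same joint law as $\sum_K\xi_K$ and a birthday sample with masses $\xi_K$.*

*Proof.* Let $\mu$ be the critical level. An irreducible matrix has a finite max-plus eigenvector for its maximum cycle mean [3, Chap. 4]. Hence we can choose $Y$, with $\sum Y_K=1$, so that the largest level leaving each vertex is $\mu$. Choose one such arc $K\to f(K)$ at each vertex. Every cycle of $f$ is critical, so $f$ has exactly one cycle.

We compute the expected number of such systems of arcs. Fix a map $f$ with one cycle, of length $m$. The costs of its arcs correspond bijectively to $(\mu,Y)$ through

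$$e_K=\frac{w_KY_{f(K)}}{\mu Y_K}.$$

The linear map from $\log\mu$ and the $\log(Y_K/Y_1)$ to the $\log e_K$ has determinant $\pm m$. Indeed, removing a leaf of $f$ preserves its absolute value, and on the cycle the sum of the $\log e_K$ is $-m\log\mu$ plus a constant. With $\xi_K=\mu Y_K$ we therefore have $\prod de_K/e_K=m\prod d\xi_K/\xi_K$.

No other arc has level above $\mu$ with probability $\exp(-\sum_{K,L}X_KY_L/\mu)=\exp(-\sum_Kw_K/\xi_K)$. By the Mecke formula, the intensity of $(f,\xi)$ is

$$m\prod_KY_{f(K)}\cdot\prod_K\frac{w_K}{\xi_K^2}e^{-w_K/\xi_K}\,d\xi_K.\tag{3.1}$$

The second product is the law of $(w_K/E_K)$.

Now sum over the maps whose cycle has a given vertex set $V$. There are $(m-1)!$ cyclic orders. By the weighted Cayley formula [15], the forests rooted in $V$ have total weight $(\sum_{K\in V}Y_K)(\sum_KY_K)^{k-m-1}$, where each nonroot contributes the $Y$ of its parent. The first factor in (3.1) thus sums to

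$$m!\prod_{K\in V}Y_K\sum_{K\in V}Y_K,$$

which is the probability that the birthday sample is $V$. In particular, the expected number of systems is 1. Since one exists almost surely, it is almost surely unique, and (3.1) is its law. ∎

### 3.2. The law of each step.

We run the algorithm of Schneider and Schneider [16] on the Poisson arcs. The one change is that we keep the arcs inside a contracted set as loops.

**ALGORITHM 3.2.** *Reorder the rows so that the optimal assignment is the identity. Remove its $n$ arcs, of costs $w_1,\dots,w_n$, and choose factors with $x_iy_i=w_i$. Make each vertex a cluster and set $\mu_0=1$. For $j=1,2,\dots$:*

1. *Among cycles of unused arcs through distinct clusters, including loops, find the cycle $C_j$ of largest level $\mu_j$.*
2. *Rescale the clusters on $C_j$ so that all its arcs have level $\mu_j$. To rescale a cluster is to multiply its $x_i$ and divide its $y_i$ by one common number.*
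3. *Merge these clusters and mark the arcs of $C_j$ as used.*

For a cluster $K$ put $X_K=\sum_{i\in K}x_i$, $Y_K=\sum_{i\in K}y_i$, and $w_K=X_KY_K$. For unconditioned Poisson arcs, the reciprocal levels of the arcs from $K$ to $L$ form a Poisson process of rate $X_KY_L$. Contracting the clusters therefore produces a $w$-network.

The *history* $\omega$ after $j$ steps lists the $n$ assignment costs and the positions and costs of the arcs of $C_1,\dots,C_j$. Call any such list *admissible* if each cycle passes through distinct clusters formed by its predecessors and $1\ge\mu_1\ge\dots\ge\mu_j$. Let $d\omega$ be counting measure on positions times Lebesgue measure on costs.

**LEMMA 3.3.** *The joint law of the history and the unused arcs is the product of $n!\,d\omega$ with the Poisson law, restricted to the event that $\omega$ is admissible and the contracted network has no cycle of level above $\mu_j$.*

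*Proof.* A network has no cycle of level above $t$ if and only if it can be rescaled so that every arc has level at most $t$ [8, Lem. 3.9]. Apply this just before step $j$, with $t=\mu_j$. All arcs of $C_j$ then have level exactly $\mu_j$, so the bound on the other arcs survives the merger. A run of the algorithm thus satisfies the stated conditions.

Conversely, suppose that a list satisfies them. Rescale its final clusters so that every unused arc has level at most $\mu_j$. All levels are now at most 1, so the assignment is optimal. For $i\le j$, every arc outside the assignment and $C_1,\dots,C_{i-1}$ has level at most $\mu_i$, so $C_i$ is critical at step $i$.

The Mecke formula gives the result, the factor $n!$ coming from the reordering of the rows. By induction on $j$, the formula also shows that ties have probability zero. ∎

Call a vertex *free* after $j$ steps if it has not been on a chosen cycle, and call the other clusters *blocks*. Let $S_j$ and $B_j$ be the numbers of free vertices and blocks. Let $\mathcal F_j$ be generated by the history, omitting the assignment costs of the free vertices.

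**THEOREM 3.4 (one step).** *Given $\mathcal F_j$, the level $\mu_{j+1}$ and the set of clusters on $C_{j+1}$ can be generated as follows.*

(i) *Choose positive masses $\xi_K$ for the blocks, from a law determined by $\mathcal F_j$, such that $R_j=\mu_j-\sum\xi_K$ is positive.*

(ii) *Divide $R_j$ into $S_j+1$ pieces, uniformly on the simplex. One piece is $\zeta_j=\mu_j-\mu_{j+1}$, and the others are the masses of the free vertices.*

(iii) *Take a birthday sample of the clusters.*

*Moreover, for every integer $q>-n$,*

$$\mathbb E\left[R_j^{\,q}\left(\frac{(n+q)!\,S_j!}{n!\,(S_j+q)!}\right)^2;\ S_j+q\ge0\right]\le1.\tag{3.2}$$

*Proof.* By Lemmas 3.1 and 3.3, we may attach masses to all clusters so that the history and masses have joint law

$$n!\,d\omega\ \mathbf 1\Big\{\sum_K\xi_K\le\mu_j\Big\}\prod_K\frac{w_K}{\xi_K^2}e^{-w_K/\xi_K}\,d\xi_K$$

on admissible histories. The next level is the total mass, and the next cycle visits a birthday sample.

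The cost $w_i$ of a free vertex plays no part in admissibility, and $\int_0^\infty w\xi^{-2}e^{-w/\xi}\,dw=1$. After these costs are integrated out, the free masses carry Lebesgue measure on the set where their sum is at most $R_j$. This proves (i)–(iii).

Integrating out the free masses gives $R_j^{S_j}/S_j!$. Relabel the $k=n-S_j$ other vertices in increasing order, which contributes the factor $\binom nk$. The relabeled history and the block masses then have density

$$(n!/S_j!)^2R_j^{S_j}$$

with respect to a measure that does not depend on $n$. The quantity in (3.2) is the ratio of the densities for dimensions $n+q$ and $n$, so its expectation is at most 1. ∎

We enlarge the probability space to carry the masses and draws of every step. They are sampled from their conditional law given $\mathcal F_j$, $\mu_{j+1}$, and the clusters on $C_{j+1}$, with independent randomness for each $j$. Theorem 3.4 then remains valid when we also condition on the masses and draws of earlier steps.

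By (ii), the successive draws that land on free vertices are sampled from a uniformly random probability vector on $S=S_j$ points. If the drawing is continued indefinitely, the first $m\le S$ of them are distinct with probability

$$\prod_{i=0}^{m-1}\frac{S-i}{S+i},\quad\text{which lies between }1-\frac{m^2}{S}\text{ and }e^{-m(m-1)/(2n)}.\tag{3.3}$$

**EXAMPLE 3.5.** For $j=0$ we have $R_0=1$, so $\mathbb P(\mu_1\le t)=t^n$. By (3.3), $C_1$ is a loop with probability $2/(n+1)$. Otherwise $\mu_1$ is the largest off-diagonal level of $M$. Hence $n(1-\max_{i\ne j}|m_{ij}|^\alpha)$ converges in distribution to an exponential variable of mean 1.

### 3.3. Two nearly conserved quantities.

Write $V_n\approx W_n$ if for each $\varepsilon>0$ there is $c>0$ such that $\mathbb P(|V_n-W_n|>\varepsilon)\le e^{-cn}$ for large $n$. Section 4 will need this exponential rate.

Put $\sigma_j=S_j/n$ and fix $\sigma_*\in(0,1)$. Let $T$ be the first $j$ with $\sigma_j<\sigma_*$ or $j\ge3n/\sigma_*$. The next proof is in the spirit of Wormald's differential equation method [17]. The first cycles have length of order $\sqrt n$, so we work with conserved quantities and with individual draws.

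**THEOREM 3.6.** *We have $\max_{j<T}\zeta_j\approx0$ and, uniformly for $j\le T$,*

$$\mu_j\approx\varphi(\sqrt{\sigma_j}),\qquad \frac jn\approx\frac{\mu_j}{\sigma_j}+\sigma_j-2,\qquad \frac{B_j}{n}\approx0.\tag{3.4}$$

*Outside an event of exponentially small probability, $\sigma_T<\sigma_*$.*

*Proof.* Since $T=O(n)$, union bounds over the steps preserve the exponential rate.

*The value of $R_j$.* Let $q=\lceil\varepsilon n\rceil$ for small $\varepsilon>0$, and put $\varepsilon'=q/n$. Applying (3.2) with $q$ and $-q$ gives

$$\mathbb E\Big(\frac{\sqrt{R_j}}{\sigma_j+\varepsilon'}\Big)^{2q}\le1,\qquad \mathbb E\Big[\Big(\frac{\sigma_j-\varepsilon'}{\sqrt{R_j}}\Big)^{2q};\ \sigma_j\ge\varepsilon'\Big]\le1.$$

If $|\sqrt{R_j}-\sigma_j|>2\varepsilon'$, one of the two ratios exceeds $1+\varepsilon'/2$. Markov's inequality yields

$$R_j\approx\sigma_j^2\quad\text{uniformly for }j<T.\tag{3.5}$$

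*The numbers of draws.* In the step from $j$ to $j+1$, put $u_j=S_j-S_{j+1}$. Let $\chi_j$ be 1 if the repeated cluster is a free vertex, and 0 otherwise. Counting the final draw, there are $u_j+\chi_j$ draws of free vertices. Let $v_j$ be the number of draws of blocks.

For $j<T$, Theorem 3.4(ii) shows that $n\zeta_j>s$ has conditional probability at most $e^{-\sigma_*s}$. Together with (3.3), this gives

$$\max_{j<T}\zeta_j\approx0,\qquad\max_{j<T}u_j/n\approx0.\tag{3.6}$$

For fixed $m$, at most $n/m$ steps have $u_j\ge m$. By (3.3), the conditional probability that $\chi_j=1$ and $u_j<m$ is at most $m^2/(\sigma_*n)$. The number of such steps is dominated by a binomial variable of bounded mean. Since $m$ is arbitrary, $n^{-1}\sum_{j<T}\chi_j\approx0$.

The step merges $v_j-1+\chi_j$ distinct blocks, so

$$B_{j+1}-B_j=2-v_j-\chi_j.$$

As $B_0=0$, it follows that $\sum_{j<T}(v_j-2)\le0$. Also $v_j\ge2$ unless $\chi_j=1$. Consequently

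$$\frac1n\sum_{j<T}|v_j-2|\le\frac4n\sum_{j<T}\chi_j\approx0,\qquad \max_{j\le T}\frac{B_j}{n}\le\frac1n\sum_{j<T}\chi_j\approx0.\tag{3.7}$$

*Two martingales.* Let $g$ be a bounded function on $[\sigma_*,1]$. Given the past and $R_j$, the variable $n\zeta_j$ has mean $nR_j/(S_j+1)$ and a uniformly exponential tail. Bernstein's inequality for martingales and (3.5) give, uniformly for $J\le T$,

$$\sum_{j<J}g(\sigma_j)\zeta_j\approx\frac1n\sum_{j<J}g(\sigma_j)\sigma_j.\tag{3.8}$$

The blocks have total mass $\mu_j-R_j$, and the free vertices have total mass $R_j-\zeta_j$. Score $g(\sigma_j)(\mu_j-R_j)$ for each draw of a free vertex and $-g(\sigma_j)(R_j-\zeta_j)$ for each draw of a block. The scores are bounded and have conditional mean zero. A step with $m+2$ draws reduces the number of clusters by $m$, so there are at most $n+2T$ draws in all. By Azuma's inequality,

$$\frac1n\sum_{j<J}g(\sigma_j)\big[(\mu_j-R_j)(u_j+\chi_j)-(R_j-\zeta_j)v_j\big]\approx0.$$

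Using (3.5)–(3.7), we obtain, again uniformly for $J\le T$,

$$\sum_{j<J}g(\sigma_j)(\mu_j-\sigma_j^2)\frac{u_j}{n}\approx\frac2n\sum_{j<J}g(\sigma_j)\sigma_j^2.\tag{3.9}$$

*The conserved quantities.* Define

$$\Phi(\mu,\sigma)=\frac{\mu}{\sqrt\sigma}+\frac{\sigma^{3/2}}3,\qquad\Theta(\mu,\sigma)=\frac\mu\sigma+\sigma.$$

To first order, their increments along $(\mu_j,\sigma_j)$ are

$$-\frac{\zeta_j}{\sqrt{\sigma_j}}+\frac{\mu_j-\sigma_j^2}{2\sigma_j^{3/2}}\,\frac{u_j}{n}\qquad\text{and}\qquad-\frac{\zeta_j}{\sigma_j}+\frac{\mu_j-\sigma_j^2}{\sigma_j^2}\,\frac{u_j}{n}.$$

By (3.6) we may assume that $\sigma_T\ge\sigma_*/2$, and then the remainders are $O(\zeta_j^2+u_j^2/n^2)$. Their sum is $\approx0$ by (3.6), because $\sum\zeta_j\le1$ and $\sum u_j\le n$. Summing with (3.8) and (3.9) gives

$$\Phi(\mu_J,\sigma_J)\approx\Phi(1,1)=\tfrac43,\qquad\Theta(\mu_J,\sigma_J)\approx2+J/n.$$

This proves (3.4). Finally, $\Theta(\mu_T,\sigma_T)\le2/\sigma_*+1$ rules out $T\ge3n/\sigma_*$. ∎

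From now on we write $\ell=\log n$.

**COROLLARY 3.7.** *Let $0<b<1$, and take $\rho=\mu=\varphi(b)$ in (2.2). For each $\varepsilon>0$, the probability that $\max\theta_{ij}\le\ell^3/n$ and*

$$|S_M(\mu)/n-b^2|+|N_M(\mu)/n-\nu(b)|>\varepsilon$$

*is exponentially small in $n$.*

*Proof.* Choose $\sigma_*<b^2$, and let $J$ be the last index with $\mu_J>\mu$. By Theorem 3.6, $J<T$ outside an exponentially unlikely event. Moreover $\mu_J\approx\mu$, and hence $\sigma_J\approx b^2$.

Rescale the clusters after step $J$ so that all unused arcs have level at most $\mu$. Each cluster is strongly connected by used arcs from the moment it is formed. Every used arc therefore lies on a cycle of the original graph on which no level is smaller. The resulting scaling of the matrix is balanced above $\mu$, so Lemma 2.1 applies.

The rows counted by $S_M(\mu)$ are thus the clusters with one vertex. Their number lies between $S_J$ and $S_J+B_J$, so $S_M(\mu)/n\approx b^2$.

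The number of used arcs is $J+n-S_J-B_J$. By (3.4), its ratio to $n$ is $\approx\mu/b^2-1=\nu(b)$. To obtain $N_M(\mu)$ we discard the used arcs that are not the first points of their Poisson processes, which include all used diagonal arcs. By Lemma 2.1, a discarded arc at $(i,j)$ has cost below $\theta_{ij}$.

Let $W$ count all points below $\ell^3/n$ that are not first points. Then $\mathbb Ee^W=(1+O(\ell^6/n^2))^{n^2}=e^{o(n)}$, so $W/n\approx0$. ∎

## 4. General entries.

We return to the model (1.1). We will show that the law of $I$ and its costs has a likelihood ratio at most $e^{o(n)}$ with respect to the Fréchet model, with high probability. Corollary 3.7 can absorb such a factor.

### 4.1. Normalization.

Define $s_d$ by $1-F(s_d)=1/d$, and put $z_{ij}=(s_d/|a_{ij}|)^\alpha$ with $\alpha$ as in (1.2).

For a positive function $\lambda$ on $(0,\infty)$ with infinite integral, put $\Lambda(s)=\int_0^s\lambda$. Let $\mathbb P_\lambda$ be the law of a matrix of independent costs with survival function $e^{-\Lambda(s)/n}$. Such a matrix is almost surely regular. The law $\mathbb P_1$ is that of section 3 with all costs multiplied by $n$, which does not affect the levels. Put $\eta=\ell^{-2}$.

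**LEMMA 4.1.** *Let $L=\ell^k$ for a fixed $k\ge3$. There are functions $\lambda=\lambda_n$, a constant $c$, and numbers $\varepsilon_n\to0$ such that, for large $n$,*

$$n^{-c}\le\lambda\le n^c,\qquad|\lambda-1|\le\varepsilon_n\ \text{ on }[\eta,\infty),\qquad\Lambda(\eta)\le2\eta.\tag{4.1}$$

*They can be chosen, and $z$ can be coupled with a matrix $z'$ of law $\mathbb P_\lambda$, so that $\min(z_{ij},L)=\min(z'_{ij},L)$ for all $i,j$ with probability tending to 1.*

*Proof.* Write $\mathbb P(z_{ij}\le s)=t(s)/n$, so that $t(1)=1$. For $t\le\sqrt d$, assumption (1.1) reads

$$\frac{\mathrm d\log s}{\mathrm d\log t}=\Big(1-\frac{\log t}{\log d}\Big)^{-\beta}\big(1+O(\ell^{-\delta})\big).\tag{4.2}$$

When $|\log t|=O(\log\ell)$, integration gives $\log s=\log t+o(1)$. Hence $t(s)/s\to1$ and $t'(s)\to1$ uniformly on $[\eta,L]$.

For $t\le1$, the right side of (4.2) lies between $\frac12(1+|\log t|/\log d)^{-1}$ and 2. The upper bound gives $t(s)\le\sqrt s$ for $s\le1$. The lower bound, with $\log d\ge\kappa\ell$, gives $|\log t(s)|=O(\ell)$ on $[n^{-4},1]$. It follows that $|\log t'(s)|=O(\ell)$ there as well.

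The hazard rate of $z_{ij}$ is $t'/(n-t)$. Let $\lambda$ be $n$ times this rate on $[n^{-4},L]$, and let $\lambda=1$ elsewhere. Then (4.1) holds. In either model, the probability that some cost is below $n^{-4}$ is $O(1/n)$. Conditionally on there being none, the costs truncated at $L$ have the same law. ∎

By (4.1), for large $n$ and all $s>0$,

$$s-\eta-\varepsilon_ns\le\Lambda(s)\le2\eta+2s,\qquad\Lambda(s)-\Lambda(s/2)\ge s/3-\eta.\tag{4.3}$$

### 4.2. The size of a Hungarian pair.

We first describe the law of an extremal pair under $\mathbb P_\lambda$, with the root specified by a fixed row or column. Conditioning on an optimal basis is a familiar device for random linear programs [7], and a change of variables like the following one is used for the assignment problem in [13].

Almost surely the entries of level 1 contain no cycle of the bipartite graph of rows and columns. They therefore form a spanning tree in which the root row has degree 1 and all other rows have degree 2. Conversely, take any such tree with the specified root and fit $x,y$ to its costs. If all other costs satisfy $z_{kl}>x_ky_l$, then this is the extremal pair.

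The logarithms of the tree costs are linear coordinates for $(\log x,\log y)$, up to the common scalar factor. Normalize by $\sum y_l=n$ and integrate out the other costs. Given the tree and $y$, the $x_k$ are then independent. If row $k$ has degree $d_k$, the density of $x_k$ with respect to $dx/x$ is

$$p_k(x)\ \propto\ x^{d_k}\prod_{l\sim k}\lambda(xy_l)\cdot\exp\Big(-\frac1n\sum_{l=1}^n\Lambda(xy_l)\Big),\tag{4.4}$$

where the product runs over the neighbors of $k$ in the tree.

**LEMMA 4.2.** *Assume (4.1). For each $\varepsilon>0$ there is $K$ such that, for large $n$ and with $\mathbb P_\lambda$-probability at least $1-\varepsilon$, every Hungarian pair satisfies*

$$\sum_{i,j}x_iy_j\le Kn^2,\qquad\max_{i,j}x_iy_j\le K\ell^2.\tag{4.5}$$

*Proof.* Consider the extremal pair rooted at a fixed row $r$. By (4.3) and (4.4),

$$\frac{p_k(x)}{p_k(x/2)}\le4e^{\eta-x/3}\prod_{l\sim k}\frac{\lambda(xy_l)}{\lambda(xy_l/2)}.$$

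The product is always at most $n^{4c}$. It is at most 2 if the tree costs in row $k$ are at least $2\eta$. Since $p_k(x/2)\,dx/x$ has total mass 1, we obtain

$$\mathbb P_\lambda(x_k>s)\le5n^{4c}e^{-s/3},\qquad\mathbb P_\lambda\big(x_k>s,\ \min_lz_{kl}\ge2\eta\big)\le9e^{-s/3}.$$

Row $k$ contains a cost below $2\eta$ with probability $O(\eta)$. Hence $\mathbb Ex_k=O(1+\eta\ell)=O(1)$, and $\max_kx_k=O(\ell)$ with probability tending to 1.

By Lemma 2.4, $y$ is independent of row $r$. Since $x_r=\min_lz_{rl}/y_l$,

$$\mathbb P_\lambda(x_r\le s\mid y)\le\frac1n\sum_l\Lambda(sy_l)\le2\eta+2s.$$

Call row $r$ *good* if every Hungarian pair $(x',y')$ has $\sum_kx'_k\le K_1nx'_r$ and $\max_kx'_k\le K_1\ell x'_r$. By the preceding estimates and Lemma 2.4, a row is good with probability at least $1-\varepsilon/5$ when $K_1$ is large. Define good columns by transposition. By Markov's inequality, with probability at least $1-4\varepsilon/5$ at least half the rows and half the columns are good.

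The probability that some submatrix of order $\lceil n/2\rceil$ has all costs above 20 is at most $4^ne^{-n\Lambda(20)/4}$, which tends to zero. We may thus choose a good row $r$ and a good column $l$ with $x'_ry'_l\le z_{rl}\le20$. This proves (4.5) with $K=20K_1^2$. ∎

### 4.3. The limit law.

Let $\mathcal G$ be the $\sigma$-field generated by the set $I$ in (2.2) and the costs on $I$. By Lemma 2.3, $\theta$ and the optimal assignment are $\mathcal G$-measurable, and so are $N_{H_\rho}(\mu)$ and $S_{H_\rho}(\mu)$.

**LEMMA 4.3 (change of measure).** *Assume (4.1) and let $0<\mu\le\rho\le1$.*

(i) *Outside an event of $\mathbb P_\lambda$-probability at most $e^{-n/\mu}$, (4.5) implies $|I|\le K'n/\mu$, where $K'$ depends only on $K$.*

(ii) *Fix $\mu$ and $\rho$. If events in $\mathcal G$ have exponentially small $\mathbb P_1$-probability, then their $\mathbb P_\lambda$-probability tends to zero.*

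*Proof.* By Lemma 2.3, once $I$ and its costs are specified, the only constraints on the other costs are $z_{ij}>\theta_{ij}$. Integrating them out shows that the density of $\mathbb P_\lambda$ with respect to $\mathbb P_1$ on $\mathcal G$ is

$$\mathcal L_\lambda=\prod_{(i,j)\in I}\lambda(z_{ij})\cdot\exp\Big(\frac1n\sum_{i,j}\big(\hat z_{ij}-\Lambda(\hat z_{ij})\big)\Big),\qquad\hat z_{ij}=\min(z_{ij},\theta_{ij}).$$

The same formula holds for $2\lambda$. Therefore

$$\mathcal L_{2\lambda}/\mathcal L_\lambda=2^{|I|}\exp\Big(-\frac1n\sum_{i,j}\Lambda(\hat z_{ij})\Big)$$

has mean 1 under $\mathbb P_\lambda$. With probability at least $1-e^{-n/\mu}$, it follows that $|I|\log2\le n/\mu+n^{-1}\sum\Lambda(\theta_{ij})$. Now (4.3) and (4.5) give (i).

On the event (4.5), the bounds (4.1) and (4.3) give

$$\log\mathcal L_\lambda\le c\ell\,\#\{(i,j):z_{ij}<\eta\}+\varepsilon_n|I|+\eta n+\varepsilon_nKn/\mu.$$

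The first term has expectation $O(n/\ell)$. By (i) and Lemma 4.2, $\mathbb P_\lambda(\mathcal L_\lambda>e^{\varepsilon n})\to0$ for each $\varepsilon>0$. For $\mathcal B\in\mathcal G$ we have

$$\mathbb P_\lambda(\mathcal B)\le e^{\varepsilon n}\,\mathbb P_1(\mathcal B)+\mathbb P_\lambda(\mathcal L_\lambda>e^{\varepsilon n}),$$

and (ii) follows on taking $\varepsilon$ small. ∎

**THEOREM 4.4 (limit law).** *Let $A$ follow the model of section 1, with $n^\kappa\le d\le n$ and with (1.1), and define levels using the exponent (1.2). With probability tending to 1 the cost matrix is regular, so that $M$ and $H_1$ are defined. For $0<b<1$ and $\mu=(4b-b^4)/3$,*

$$\frac{S_M(\mu)}n\to b^2,\qquad\frac{N_M(\mu)}n\to\frac{4}{3b}-\frac{b^2}{3}-1,\qquad\frac{N_{H_1}(\mu)}n\to\frac2\mu-1$$

*in probability. In particular, for a uniformly chosen row $i$, the variable $\max_{j\ne i}|m_{ij}|^\alpha$ converges in distribution to $(4\sqrt U-U^2)/3$, where $U$ is uniform on $(0,1)$.*

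*Proof.* We first prove the limits for the matrix $z'$ of Lemma 4.1. By Lemma 4.2, $\max\theta_{ij}\le\ell^3$ with probability tending to 1. The limits for $M$ follow from (2.1), Corollary 3.7, and Lemma 4.3(ii) with $\rho=\mu$.

For $H_1$, take $\rho=1$ and work first under $\mathbb P_1$. By (4.4), the sum $G=\sum_kx_k=n^{-1}\sum_{k,l}x_ky_l$ has the gamma distribution of shape $2n-1$. Hence $G/n\approx2$. The tree supplies $n-1$ off-diagonal entries of level 1. Given the tree and the pair, the other entries exceed level $\mu$ independently, with probabilities

$$1-\exp\big(-(\mu^{-1}-1)x_ky_l/n\big).$$

When $\max\theta_{ij}\le\ell^3$, these sum to $(\mu^{-1}-1)G+o(n)$. By Chernoff's inequality, it is exponentially unlikely that this bound on $\theta$ holds while $N_{H_1}(\mu)/n$ differs from $2/\mu-1$ by more than a fixed amount. Lemma 4.3(ii) gives the limit under $\mathbb P_\lambda$.

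It remains to pass from $z'$ to $z$. Suppose that the coupling succeeds, that (4.5) holds for $z'$, and that $K\ell^2/\mu<L$. Every Hungarian pair of $z'$ is then one of $z$, with the same entries of level at least $\mu$. In particular, $z$ has the same unique optimal assignment.

Conversely, a Hungarian pair of $z$ with $\max x_iy_j<L$ is one of $z'$, and so has $\max x_iy_j\le K\ell^2$. The Hungarian pairs of $z$ form a convex set in logarithmic coordinates, so by continuity they all satisfy this bound. The reordered matrix is therefore irreducible, since a zero block in a block triangular form would allow some product $x_iy_j$ to grow without limit.

By Lemma 2.3 and (2.1), the three counts agree for $z$ and $z'$. The probability of the event we have used can be made arbitrarily close to 1 by the choice of $K$. ∎

Table 4.1 lists some values of the limits. The two scalings differ most near level 1. The extremal scaling has $n-1$ off-diagonal entries of modulus 1, whereas the limit of $N_M(\mu)/n$ is asymptotic to $\sqrt{2(1-\mu)}$ as $\mu\to1$.

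TABLE 4.1. *The limits in Theorem 4.4.*

| $b$ | 0.9 | 0.7 | 0.5 | 0.3 | 0.1 |
|---|---|---|---|---|---|
| $\mu$ | 0.981 | 0.853 | 0.646 | 0.397 | 0.133 |
| $S_M(\mu)/n$ | 0.81 | 0.49 | 0.25 | 0.09 | 0.01 |
| $N_M(\mu)/n$ | 0.21 | 0.74 | 1.58 | 3.41 | 12.33 |
| $N_{H_1}(\mu)/n$ | 1.04 | 1.34 | 2.10 | 4.03 | 14.00 |

## 5. Diagonal dominance.

When $\beta=0$ the exponent $\alpha=C$ does not depend on $n$, and the limit law determines $\Delta_p$ for fixed $p$.

**THEOREM 5.1 (gain from max-balancing).** *In the setting of Theorem 4.4, suppose that $\beta=0$ and fix $p$ with $\gamma=p/\alpha>1$. Then, in probability,*

$$\frac{\Delta_p(M)^p}{n}\to\frac23\int_0^1\Big(\frac{4b-b^4}{3}\Big)^\gamma\,\frac{2+b^3}{b^2}\,db,\qquad\frac{\Delta_p(H_1)^p}{n}\to\frac{\gamma+1}{\gamma-1}.\tag{5.1}$$

*The ratio of the first limit to the second is less than $8/9$. It tends to $8/9$ as $\gamma\downarrow1$, and it is asymptotic to $\sqrt{\pi/(2\gamma)}$ as $\gamma\to\infty$.*

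*Proof.* Let $H$ be $M$ or $H_1$. Then $\Delta_p(H)^p$ is the sum of the $\gamma$th powers of the off-diagonal levels, that is,

$$\Delta_p(H)^p=\int_0^1\gamma\mu^{\gamma-1}N_H(\mu)\,d\mu.\tag{5.2}$$

Theorem 4.4 and the monotonicity of $N_H$ allow us to pass to the limit on each interval $[\mu_0,1]$ with $\mu_0>0$. We must show that small levels contribute little.

Take $L=\ell^{k+3}$ in Lemma 4.1, with $k$ to be chosen. The comparison of $z$ and $z'$ in the proof of Theorem 4.4 then holds for all $\mu\ge\ell^{-k}$ at once. Apply Lemma 4.3(i) to the dyadic values of $\mu$ in this range. The exceptional probabilities have sum $o(1)$. Thus, with probability arbitrarily close to 1, we have $N_H(\mu)=O(n/\mu)$ for all $\mu\ge2\ell^{-k}$. The entries of level above $2\ell^{-k}$ therefore contribute $O(n\mu_0^{\gamma-1})$ to the integral over $[0,\mu_0]$.

Fix $1<\gamma'<\gamma$. By (4.5), every level is at most $K\ell^2\min(1,1/z_{ij})$. The remaining entries contribute at most

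$$(2\ell^{-k})^{\gamma-\gamma'}(K\ell^2)^{\gamma'}\sum_{i,j}\min(1,z_{ij}^{-\gamma'}).\tag{5.3}$$

By (1.1), $1-F$ is regularly varying with index $-\alpha$. Karamata's theorem [2, section 1.5] gives

$$\int\min\big(1,(s/s_d)^{\alpha\gamma'}\big)\,dF(s)=O(1-F(s_d))=O(1/d).$$

The sum in (5.3) therefore has expectation $O(n)$. For large $k$, (5.3) is $o(n)$ in probability.

We may now substitute the limits of Theorem 4.4 in (5.2). For $H_1$ this gives $(\gamma+1)/(\gamma-1)$. For $M$, integration by parts gives $-\int_0^1\varphi(b)^\gamma\nu'(b)\,db$, and $-\nu'(b)=\frac23(2+b^3)/b^2$. This proves (5.1).

With $\mu=\varphi(b)$ we have

$$\nu(b)=\frac{(4-b^3)^2}{9\mu}-1<\frac89\Big(\frac2\mu-1\Big),$$

and the two sides are asymptotically equal as $\mu\to0$. This gives the bound $8/9$. It also gives the limit as $\gamma\downarrow1$, when both integrals are dominated by small $\mu$. Finally, $\varphi(1-s)=1-2s^2+O(s^3)$ and $-\nu'(1)=2$. By Laplace's method, the first limit in (5.1) is asymptotic to $2\int_0^\infty e^{-2\gamma s^2}ds=\sqrt{\pi/(2\gamma)}$, while the second tends to 1. ∎

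**EXAMPLE 5.2.** Let $A$ have independent standard Cauchy entries, so that $\alpha=1$, and take $p=2$. The first limit in (5.1) is $\frac2{27}\int_0^1(4-b^3)^2(2+b^3)\,db$. Hence, in probability,

$$\frac1n\sum_{i\ne j}|m_{ij}|^2\to\frac{81}{35},\qquad\frac1n\sum_{i\ne j}|(H_1)_{ij}|^2\to3.$$

The average over the rows of the largest off-diagonal modulus tends to $\mathbb E(4\sqrt U-U^2)/3=7/9$ for $M$ and to 1 for $H_1$.

## 6. Conclusion.

For random matrices satisfying (1.1), with at least $n^\kappa$ nonzeros per row on average, the large entries of the max-balanced Hungarian scaling follow a single limit law governed by the quartic $(4b-b^4)/3$. For power-law tails this law measures what is gained by passing from an extremal Hungarian scaling to the max-balanced one. When $p$ is just above the tail index, $\Delta_p^p$ falls by about one ninth. When $p$ is large, it is multiplied by a factor of order $p^{-1/2}$. This agrees qualitatively with the experiments in [8], where max-balancing wins more often at $p=16$ than at $p=1$ or $2$.

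Our comparison is with an extremal scaling, and we have not analyzed the particular pair returned by MC64. The results also leave open tails outside (1.1), such as that of the uniform distribution, and matrices with a bounded number of nonzeros per row.
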